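# THE STACKER CRANE PROBLEM ON GRIDS WITH JOBS OF BOUNDED LENGTH: APPROXIMATING THE EMPTY TRAVEL WITHIN 3 − ε IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the Stacker Crane Problem (SCP) minimize the empty travel of the crane, since the loaded travel is the same in every solution. A classical heuristic approximates this objective within a factor 3 on every network. We prove that for every $\varepsilon>0$ there is a constant $d$ such that a factor $3-\varepsilon$ is NP-hard to achieve on complete square grids in which all jobs have length at most $d$. The same holds in the Euclidean plane. On these grids, the worst-case gap of the standard linear relaxation tends to 3 as $d$ grows. Unless NP = coNP, this remains true after adding any class of inequalities whose validity has short certificates. For the empty travel in the Directed General Routing Problem, with every arc reversible at no more than $\beta$ times its cost, the corresponding threshold is $2+\beta$.

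**Key Words:** Stacker Crane Problem, Directed General Routing Problem, deadheading, hardness of approximation, integrality gap, grid graph.

## 1 Introduction

In the Stacker Crane Problem (SCP), a vehicle of unit capacity has to perform a set of jobs, each with an origin and a destination, and come back to where it started. The order of the jobs affects only the distance traveled empty, also called deadheading. Accordingly, Ávila, Corberán, Plana, and Sanchis [5] formulate the SCP and the Directed General Routing Problem (DGRP) in terms of *semitours*, which record only the empty moves.

Those authors describe several families of facets and use them in a branch-and-cut algorithm. Their harder SCP instances are square grids with random jobs of length at most a threshold $d$, and the average root gaps they report are all below 1%. This leads back to the question of Srour and van de Velde [21], whether stacker crane problems are easy. In particular, one would like to know whether the geometry of the grid, the shortness of the jobs, or the known facets give any guarantee.

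Frederickson, Hecht, and Kim [11] gave a 9/5-approximation for the total cost, loaded travel included, when a job costs at least the distance between its ends. One of their two heuristics balances the graph and then adds a doubled spanning tree, and its empty travel is at most three times the optimum. Van Bevern, Fluschnik, and Tsidulko [7] record the same bound for the undirected Rural Postman Problem, whose total cost can now be approximated within a factor below 3/2 [17].

Restricting the network can help a great deal. The SCP is polynomial on a line (Gilmore and Gomory [12]), on a cycle (Atallah and Kosaraju [4]), and on every fixed topology (Chen, Shi, and Xu [8]), although it is NP-hard on trees (Frederickson and Guan [10]). When all jobs have length zero, the SCP in the plane is the geometric Traveling Salesman Problem (TSP), which has an approximation scheme (Arora [2]).

We show that two dimensions and jobs of bounded length already produce the worst case of arbitrary networks. For every $\varepsilon>0$ there is a $d$, independent of the size of the grid, such that the following hold for the empty travel on grids with jobs of length at most $d$.

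- Approximation within $3-\varepsilon$ is NP-hard, also with Euclidean distances (Theorem 2).
- The linear relaxation of [5] has gap greater than $3-\varepsilon$ (Theorem 3).
- Unless NP = coNP, this gap persists after adding all K-C, Honeycomb, and Path-Bridge inequalities, or any other class with short certificates of validity (Theorem 4).

The closest published result that we know is that of Safra and Schwartz [20]: a shortest tour through one point of each of several planar point sets has no constant-factor approximation unless P = NP. Such a point set can be represented by a component of required links, as in the reduction from Multicolored Cycle in [7]. However, the empty moves of a crane need not form one curve. They can also form many short cycles, which are linked to each other by the jobs. To reach the factor 3 we need point sets on which no such cycle is noticeably more efficient than a doubled edge.

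Our construction uses the covering gadget of Lund and Yannakakis [18] and a recursive composition in the spirit of Halperin and Krauthgamer [14]. It rests on the fact that a detour of slope $\sigma$ increases length by a fraction of order only $\sigma^2$, which is also central to the work of Jones [15] and of Alon and Azar [1]. We show that such a detour can cause a loss of coverage of order $\sigma$. After a suitable constant times $1/\sigma$ levels, almost all coverage is lost while the length has hardly changed.

Section 2 contains the formulation and the upper bound. Section 3 builds the planar configuration. In Section 4 it is turned into a grid instance with short jobs, and the lower bounds are derived.

## 2 Problem definitions and notation

An instance consists of a vertex set $V$, a set $A_R$ of required arcs (*jobs*), a set of required vertices that includes the depot and the ends of the jobs, and a set $H$ of arcs available for deadheading. The arcs of $H$ have costs $c_{ij}\ge0$, and no two of them are parallel. In the SCP, $H$ consists of the two orientations of each edge, with equal costs. In the DGRP, $H$ is the set of all arcs.

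The *R-sets* are the vertex sets of the connected components formed by the required vertices and the jobs. A set $S\subset V$ is *admissible* if it splits no R-set and contains some, but not all, of them. Let $d_R^+(i)$ and $d_R^-(i)$ be the numbers of jobs leaving and entering $i$, and let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs of $H$ leaving and entering $S$. The formulation in [5] is

$$\text{Minimize}\quad c(x)=\sum_{(i,j)\in H}c_{ij}x_{ij}\tag{1}$$

$$x(\delta^+(i))-x(\delta^-(i))=d_R^-(i)-d_R^+(i),\qquad \forall i\in V\tag{2}$$

$$x(\delta^+(S))\ge1,\qquad\forall S\text{ admissible}\tag{3}$$

$$x\ge0.\tag{4}$$

The integer solutions are the *semitours*. We assume that one exists, and write OPT and LP for the integer and fractional optima. Summing (2) over an admissible set gives $x(\delta^+(S))=x(\delta^-(S))$. All approximation factors below refer to objective (1).

We consider three classes of instances.

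- A *$d$-grid instance* is an SCP instance whose edges form a complete square grid with unit costs and whose jobs have Manhattan length at most $d$.
- A *$d$-Euclidean instance* is an SCP instance on a set of integer points of the plane, with all edges present at their Euclidean lengths and with jobs of length at most $d$.
- An instance is *$\beta$-bounded* if for every $(i,j)\in H$ we have $(j,i)\in H$ and $c_{ji}\le\beta c_{ij}$. Every SCP instance is 1-bounded.

The next result combines the heuristic of [11] with a standard moat argument (see Goemans and Williamson [13]). It is included to show that our lower bounds are tight.

**Theorem 1** *For a $\beta$-bounded instance, a semitour of cost at most $(2+\beta)\,\mathrm{LP}$ can be found in polynomial time.*

**Proof:** A minimum cost flow computation gives an integer solution of (2) and (4) of cost at most LP. Regard each pair of opposite arcs as an edge $e$ of length $\omega_e=c_{ij}+c_{ji}$. Take a minimum spanning tree on the R-sets with respect to their $\omega$-distances, and add the corresponding shortest paths in both directions. The result is a semitour, and it remains to bound the length of the tree.

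Let $x$ be an optimal fractional solution and put $x_e=x_{ij}+x_{ji}$. For $\tau\ge0$, link two R-sets if their distance is at most $2\tau$, and let $n(\tau)$ be the number of resulting clusters. The tree has length $2\int_0^\infty(n(\tau)-1)\,d\tau$. When $n(\tau)\ge2$, the $\tau$-neighborhoods of the clusters are disjoint admissible sets, and the edges leaving each of them have total value at least 2.

Let $\rho_i$ be the distance from $i$ to the nearest R-set. For $e=\{i,j\}$, put $\tau_e=(\rho_i+\rho_j+\omega_e)/2$. Vertex $i$ lies in no neighborhood before time $\rho_i$, and $i$ and $j$ lie in the same one from time $\tau_e$ on. Hence $e$ leaves neighborhoods for a total time of at most $(\tau_e-\rho_i)+(\tau_e-\rho_j)=\omega_e$. The tree therefore has length at most $\sum_e\omega_ex_e\le(1+\beta)\mathrm{LP}$. ♦

## 3 The planar configuration

### Choice systems

A *choice system* consists of a set $U$ of size $bw$ and subsets $S_{va}\subseteq U$ of size $w$, for $1\le v\le b$ and $1\le a\le Q$. We require that $b\ge Q$ and that each element lie in at least one and at most $2Q$ of the sets. The system is

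- *exact* if some sets $S_{1a_1},\dots,S_{ba_b}$ partition $U$;
- *$r$-deficient* if every family of at most $rb$ of the sets leaves at least $2^{-Q-1}|U|$ elements uncovered.

Replacing every element by the same number of copies preserves these properties, so $w$ can be made as large as needed.

We use the hardness of Label Cover, which follows from the PCP theorem [3] and parallel repetition [19] (see Feige [9]).

> For every $\gamma>0$ there is a $Q$ for which the following is NP-hard. Given a regular bipartite graph $(X,Y,F)$ and maps $\pi_e:\{1,\dots,Q\}\to\{1,\dots,Q\}$ for $e\in F$, distinguish the case in which some labeling $\ell$ satisfies $\pi_e(\ell(x))=\ell(y)$ on every edge $e=xy$ from the case in which every labeling satisfies at most $\gamma|F|$ edges.

This is usually stated with one common degree on each side. Replacing each vertex by as many copies as its degree, and joining all copies of adjacent vertices, makes the two degrees equal and preserves the optimal fraction. By taking disjoint copies of the graph, we may assume that it has at least $Q$ vertices.

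**Lemma 1** *Let $r$ be a positive integer.*

*(a) There is a $Q$ for which it is NP-hard to distinguish exact choice systems from $r$-deficient ones.*

*(b) For some $Q$, there is an $r$-deficient choice system in which every element lies in exactly $Q$ sets.*

**Proof:** Take $\gamma=1/(256r^2)$. Let the index $v$ range over $X\cup Y$, let $U=F\times\{0,1\}^Q$, and define

$$S_{xa}=\{(e,z): x\in e,\ z_{\pi_e(a)}=1\},\qquad S_{ya}=\{(e,z): y\in e,\ z_a=0\}.$$

This is a choice system, and a labeling that satisfies all edges gives a partition of $U$.

Suppose that every labeling satisfies at most $\gamma|F|$ edges. A family of at most $rb$ sets gives each vertex $v$ a list $I_v$ of labels. At most $b/8$ lists have more than $8r$ labels, and their vertices are incident with at most $|F|/4$ edges. A random labeling from the lists satisfies any other edge with $\pi_e(I_x)\cap I_y\neq\emptyset$ with probability at least $1/(64r^2)$. So there are at most $|F|/4$ such edges.

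At least $|F|/2$ edges therefore have $\pi_e(I_x)\cap I_y=\emptyset$. For each of them, the element $(e,z)$ in which $z$ is the incidence vector of $I_y$ is uncovered. This proves (a).

For (b) we use the game studied by Bavarian and Shor [6]. Let $Q\ge4/\gamma^2$ be a prime, take the complete bipartite graph on two copies of $\mathbb Z_Q$, and put $\pi_{xy}(a)=xy-a$. These maps are permutations, so each element of $U$ lies in exactly $Q$ sets. Given a labeling, let $n_y$ be the number of satisfied edges at $y$. Two distinct vertices of $X$ have satisfied edges to at most one common $y$, so $\sum_y n_y(n_y-1)\le Q^2$. By the Cauchy–Schwarz inequality, $\sum_y n_y\le Q+Q^{3/2}\le\gamma Q^2$, and the argument above applies. ♦

### Parameters

Fix an integer $L\ge100$, and put $\eta=1/L$ and $r=4000L$. Take a choice system from either part of Lemma 1 and define

$$\Gamma=64QL^2 2^Q,\qquad \sigma=\frac1{2L^2Q^2(\Gamma+3)},\qquad k=\frac{\Gamma+3}{\sigma},$$

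$$g=10QL,\qquad \mu=(2Q)^k,\qquad \Lambda=56\mu L^2.$$

These constants depend only on $L$. Note that $Q\sigma\le1/4$ and $kQ^2\sigma^2=\eta^2/2$. Copy the elements of $U$ until $w\ge5kL\Lambda$, and put

$$h=4QLw,\qquad W=4h/\sigma,\qquad M=bW,\qquad T=M^k.$$

### Cells

A *cell* is a closed disk with a directed diameter, called its *axis*. We describe the children of a cell in coordinates in which its axis runs from $(0,0)$ to $(M,0)$.

The $M$ unit vertical strips over the axis are the *columns*. They are grouped into $b$ *blocks* of $W$ consecutive columns. Over each block there are $Q$ *branches*, branch $a$ being the graph of the function $\xi\mapsto a\sigma\,\mathrm{dist}(\xi,W\mathbb Z)$. Thus a branch joins the two ends of its block and has two straight *sides*, one rising and one falling.

A column is *active* if its horizontal distance from every multiple of $W/2$ is at least $2g/\sigma$. The number of active columns is

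$$N=b(W-8g/\sigma)=(1-5/w)M.$$

For each active column and each branch over it there is one *child*. It is a cell of diameter 1, centered on the branch above the midpoint of the column. Its axis lies along the branch and is directed from left to right.

Each child receives a *symbol*. In block $v$, the columns numbered $W/4+jQL$, for $j=1,\dots,w$, are called *coding columns*. All of them are active. The child on branch $a$ in the $j$-th coding column receives the $j$-th element of $S_{va}$. Every other active column has a new symbol of its own, shared by its $Q$ children. There are $N$ symbols in all, and each is carried by at least one and at most $2Q$ children.

The children have the following properties.

C1) The children in any $m$ consecutive columns carry at most $(1+\eta)m+Q$ symbols.

C2) Children have disjoint interiors. Two children that are not centered on the same side of the same branch are at distance at least $g$.

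C3) Every child is at distance at least $g$ from the complement of its parent.

For C1, at most $m/(QL)+1$ of the columns are coding columns.

For C2, centers on the same side are at least 1 apart, and centers in different half-blocks are separated by $4g/\sigma$ inactive columns. Consider two centers on different branches of one half-block. If their abscissae differ by at most $g+1$, their heights differ by at least $2g-(g+1)/4\ge g+1$.

For C3, consider a center with abscissa $\xi$ and put $m=\min\{\xi,M-\xi\}\ge8g$. Its height is at most $m/4$, so its distance from $(M/2,0)$ is at most $M/2-3m/4\le M/2-6g$.

The *root* is the cell whose axis runs from $s=(0,0)$ to $t=(T,0)$. It has level 0, and we generate children recursively down to level $k$. The cells of level $i$ have diameter $\lambda_i=M^{k-i}$ and disjoint interiors. Each of them has a *word* of length $i$, formed by the symbols met on the way down from the root.

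The centers of the cells of level $k$ are called *sites*, and their words are called *colors*. There are $p=N^k$ colors, each with between 1 and $\mu$ sites. Since $w\ge5kL$,

$$(1-\eta)M^i\le N^i\le M^i\quad(0\le i\le k),\qquad\text{and so}\qquad(1-\eta)T\le p\le T.\tag{5}$$

The sites, $s$, and $t$ are at mutual distances at least 1. Lengths and distances are Euclidean unless otherwise stated.

### Three estimates

A *selection* picks one branch in every block of every cell of level less than $k$. A site is *selected* if it is reached from the root through children that lie on picked branches. Exactly $p$ sites are selected. They are ordered by reading the children of each cell from left to right.

**Lemma 2** *For every selection, the polygonal path from $s$ through the selected sites to $t$ has Manhattan length at most $(1+2\eta)T$. If the choice system is exact, some selection contains a site of every color.*

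**Proof:** Start with the axis of the root and replace it by the picked branches. These contain the axes of their children as non-overlapping segments, and we replace those recursively. Each of the $k$ rounds multiplies the length by at most $(1+Q^2\sigma^2)^{1/2}$. We obtain a path through the selected sites whose length $\ell$ satisfies $\ell^2\le e^{\eta^2/2}T^2\le(1+\eta^2)T^2$.

Let $\ell'$ and $\ell''$ be its total horizontal and vertical variations. We have $\ell'\ge T$ and, by the triangle inequality, $\ell'^2+\ell''^2\le\ell^2$. Hence $\ell''\le\eta T$ and $\ell'+\ell''\le(1+2\eta)T$. Shortcutting does not increase the Manhattan length.

If the system is exact, pick in every cell the branches that correspond to a partition of $U$. Every symbol then occurs exactly once on the picked branches of each cell, so every color is selected. ♦

The second estimate will control the cycles of a semitour.

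**Lemma 3** *A set of sites of diameter $D$ has at most $1+(1+3\eta)D$ colors.*

**Proof:** We may assume that the set contains at least two sites. Let $B$ be their lowest common ancestor, let $i<k$ be its level, and put $\lambda=\lambda_{i+1}$.

Suppose first that $D\ge g\lambda$. The sites lie in at most $D/\lambda+2$ consecutive columns of $B$. Each symbol of a child of $B$ accounts for at most $N^{k-i-1}\le\lambda$ colors. By C1, the number of colors is at most

$$\lambda\big[(1+\eta)(D/\lambda+2)+Q\big]\le(1+\eta)D+(Q+4)\lambda\le(1+2\eta)D.$$

Suppose now that $D<g\lambda$. By C2, the children of $B$ that contain the sites have their axes on one line. If $i=k-1$, the sites themselves are collinear, so there are at most $1+D$ of them.

Otherwise put $\lambda'=\lambda/M$. Two of the sites lie in different children, so $D\ge g\lambda'$ by C3. The sites project onto an interval of length at most $D$ of the common line. This interval meets at most $D/\lambda+2$ of the children on the line, and at most $D/\lambda'+2$ of their columns in total. Applying C1 in each child, we find at most

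$$\lambda'\big[(1+\eta)(D/\lambda'+2)+Q(D/\lambda+2)\big]\le(1+\eta)D+\frac{QD}M+(2Q+4)\lambda'\le(1+3\eta)D$$

colors. ♦

The third estimate shows that deficiency accumulates over the levels, however a curve moves in the plane.

**Lemma 4** *If the choice system is $r$-deficient, a curve of length at most $3T$ passes through sites of at most $\eta p$ colors.*

**Proof:** Parametrize the curve by a 1-Lipschitz map $P:[0,3T]\to\mathbb R^2$. Call a word *visited* if it is a prefix of the color of a site on the curve. Let $f_i$ be the fraction of the $N^i$ words of length $i$ that are visited. Then $1\ge f_0\ge\dots\ge f_k$. Suppose that $f_k>\eta$.

*Inscribed polygons.* Divide $[0,3T]$ into $3M^i$ intervals of length $\lambda_i$. The *chord* of an interval $[\tau,\tau']$ is the vector $P(\tau')-P(\tau)$. Let $\ell_i$ be the sum of the lengths of the chords of level $i$. Then $0\le\ell_0\le\dots\le\ell_k\le3T$.

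An interval $J$ of level $i<k$ consists of $M$ intervals of level $i+1$. Let $e(J)$ be the total length of their chords minus the length of the chord of $J$, measured in units of $\lambda_{i+1}$. Thus

$$\sum_{J\text{ of level }i}e(J)=(\ell_{i+1}-\ell_i)/\lambda_{i+1}.\tag{6}$$

*The sets used in one interval.* Let $B$ be a cell and $J$ an interval, both of level $i<k$. We say that $B$ *uses* $S_{va}$ during $J$ if $P(J)$ contains a site inside a child of $B$ that lies on branch $a$ in a coding column of block $v$. We claim that the number $n$ of sets so used satisfies

$$n\le3b+40e(J)/h.\tag{7}$$

Work in the coordinates of $B$. For each used set choose a time in $J$ that witnesses its use, and round it down to a multiple of $\lambda_{i+1}$. At the rounded time the curve is within distance $3/2$ of the center of the corresponding child. Sort these $n$ times, and consider the displacements $u=(u_1,u_2)$ of the curve between consecutive ones.

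Call a displacement a *switch* if its two sets belong to the same block, and a *move* otherwise. The coding columns of a block lie between the positions $W/4$ and $W/4+h/4$. Hence a switch has $|u_1|\le h/4+3$ and $|u_2|\ge\sigma W/4-Q\sigma h/4-3\ge15h/16-3$. A move has $|u_1|\ge W-h/4-3$ and $|u_2|\le W/8+3$. It follows that

- a switch satisfies $|u_2|\ge2|u_1|$ and $|u|\ge h/2$;
- a move satisfies $|u_1|\ge2|u_2|$ and $|u|\ge W/2$.

In these coordinates the curve has length at most $M=bW$ during $J$, so there are at most $2b$ moves.

Let $z$ be a unit vector in the direction of the chord of $J$, chosen arbitrarily if the chord is zero. The function $\phi(u)=|u|-\langle u,z\rangle$ is nonnegative and subadditive, and its sum over the $M$ smaller chords is $e(J)$. Its sum over all switches and moves is therefore at most $e(J)$.

If $|z_1|\ge|z_2|$, every switch has $\langle u,z\rangle\le3|u|/\sqrt{10}$, and so $\phi(u)\ge|u|/20\ge h/40$. Then $n\le1+2b+40e(J)/h$.

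If $|z_1|<|z_2|$, every move has $\phi(u)\ge W/40\ge Qh/40$ for the same reason. The moves divide the sorted list into runs of at most $Q$ sets each. Then $n\le Q+40e(J)/h$. Since $Q\le b$, inequality (7) holds in both cases.

*The sets used at one level.* The set $P(J)$ lies in a disk of diameter $\lambda_i$. By comparing areas, it meets at most 9 cells of level $i$. From (6), (7), and $T/\lambda_{i+1}=4hbM^i/\sigma$, the number of pairs formed by a cell of level $i$ and a set that it ever uses is at most

$$81\,bM^i+1440\,bM^i\,\frac{\ell_{i+1}-\ell_i}{\sigma T}.$$

Call level $i$ *regular* if $\ell_{i+1}-\ell_i\le\sigma T$. All but at most $3/\sigma$ levels are regular. By (5), a regular level has at most $2000\,bN^i$ such pairs.

*The loss at a regular level.* At such a level, at most $2000N^i/r=\eta N^i/2$ words have cells that together use more than $rb$ sets. Since $f_i>\eta$, at least $\eta N^i/2$ visited words have cells that together use at most $rb$ sets.

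For each of these words, at least $2^{-Q-1}bw$ elements of $U$ lie in none of the used sets. Appending any such element to the word gives a word that is not visited. As $bw/N\ge w/W=\sigma/(16QL)$, we obtain

$$f_{i+1}\le f_i-\frac\eta2\cdot2^{-Q-1}\cdot\frac{\sigma}{16QL}=f_i-\frac\sigma\Gamma.$$

There are at least $k-3/\sigma=\Gamma/\sigma$ regular levels. Hence $f_k\le0$, a contradiction. ♦

## 4 Lower bounds

### 4.1 The instances

Each color is to become an R-set. Sites of the same color can be far apart, so we join them by chains of short jobs. The intermediate vertices of these chains must be spread thinly enough to be of little use for deadheading.

**Lemma 5** *One can add points of $2L\mathbb Z^2$, called relays, and jobs of Manhattan length at most $3\Lambda$, so that:*

*(a) every relay is at distance at least $L$ from $s$, $t$, the sites, and the other relays;*

*(b) there are $p+1$ R-sets $V_0,\dots,V_p$, where $V_0$ consists of $s$, $t$, and relays, and $V_j$ for $j\ge1$ consists of the sites of color $j$ and relays;*

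*(c) $d_R^--d_R^+$ equals $1$ at $s$, $-1$ at $t$, and $0$ elsewhere;*

*(d) every site is within Manhattan distance $2\Lambda$ of a relay of $V_0$.*

**Proof:** Partition the plane into half-open square *tiles* of side $\Lambda$, two tiles being adjacent when they share a side. Choose a smallest square *box* of tiles that contains the root cell. Around it lie concentric rings of tiles, numbered $1,2,\dots$ outwards.

Consider a connected set of tiles with $m$ tile sides on its boundary. Its diameter is at most $\Lambda m/2$, so by Lemma 3 it contains at most $\mu(1+\Lambda m)\le2\mu\Lambda m$ sites. Summing over components gives the same bound for every finite set of tiles. By the integral max-flow min-cut theorem, we can assign to each site a path of tiles from its own tile to the first ring, so that no tile side is crossed by more than $2\mu\Lambda$ paths.

For a site of color $j$, prolong its path straight outwards to ring $j$. The *territory* of color $j$ consists of ring $j$ and the paths of its sites, and is connected. Territory 0 is the whole box. A tile of the box lies on at most $8\mu\Lambda$ paths. A tile outside it lies on one ring and on at most $2\mu\Lambda$ paths. So each tile belongs to at most $9\mu\Lambda$ territories.

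A tile contains $\Lambda^2/(4L^2)=14\mu\Lambda$ points of $2L\mathbb Z^2$. Discard those at distance less than $L$ from a site, from $s$, or from $t$. Each of these rules out at most one lattice point, and the relevant sites form a set of diameter at most $2\Lambda$. By Lemma 3, at most $\mu(1+4\Lambda)+2\le5\mu\Lambda$ points are discarded. Hence every territory can be given its own relay in each of its tiles. This defines $V_0,\dots,V_p$ and gives (a) and (d).

Each $V_j$ has a spanning tree whose edges join points in the same tile or in adjacent tiles. Replace every tree edge by two opposite jobs, except on the tree path from $t$ to $s$, where only the jobs directed towards $s$ are kept. This gives (b) and (c). ♦

Now move each site by at most $\eta$ to a point of $\eta\mathbb Z^2$. The relays, $s$, and $t$ already belong to this lattice. Take $s$ as the depot. As the network, take either a smallest complete square grid of mesh $\eta$ that contains all these points, or the complete Euclidean graph on the points.

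After scaling by $L$, these are a $d$-grid instance and a $d$-Euclidean instance with

$$d=4L\Lambda.$$

We keep the unscaled units in what follows. For fixed $L$, the construction takes polynomial time. Indeed, $k$ is constant, so $T$ and the number of sites are polynomial in $bw$. The coordinates of the sites lie in a fixed real number field, in which comparisons take polynomial time.

**Lemma 6** *If the choice system is exact, both instances have $\mathrm{OPT}\le(1+5\eta)T$. If it is $r$-deficient, every semitour has Euclidean length at least $(3-26\eta)T$, whichever straight arcs are available for deadheading.*

**Proof:** Suppose that the system is exact. The path of Lemma 2 goes from $s$ to $t$ and meets all R-sets, so it defines a semitour. Moving its $p$ sites adds at most $3\eta p$ to its Manhattan length. Its cost is thus at most $(1+5\eta)T$ in both networks.

Suppose that the system is $r$-deficient, and let $x$ be a semitour. Consider the multigraph with $x_{ij}$ copies of each arc $(i,j)$. By (2), one of its components has an Eulerian trail from $s$ to $t$, and the others have closed Eulerian trails. Shortcut each trail to the required vertices on it, and return the sites to their original positions. We obtain a polygonal path $P$ from $s$ to $t$ and closed polygons $Z_1,\dots,Z_m$, where we omit the polygons whose vertices belong to fewer than two R-sets.

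Distinct original points are at least 1 apart, and their distance is changed by at most $2\eta$. So the length of $x$ is at least

$$(1-2\eta)\Big(|P|+\sum_j|Z_j|\Big).\tag{8}$$

This suffices if $|P|>3T$, so assume that $T\le|P|\le3T$. By Lemma 4, the sites on $P$ have at most $\eta p$ colors. By Lemma 5(a), $P$ has at most $\eta|P|\le3\eta T$ relays among its vertices. It therefore meets at most $4\eta T$ of the sets $V_1,\dots,V_p$.

Let $n_j$ be the number of R-sets met by the vertices of $Z_j$. This polygon has diameter at most $|Z_j|/2$ and at most $\eta|Z_j|$ relays, and neither $s$ nor $t$ is one of its vertices. By Lemma 3,

$$n_j-1\le(1+3\eta)\frac{|Z_j|}2+\eta|Z_j|=(1+5\eta)\frac{|Z_j|}2.$$

By (3), the path and the polygons together connect all $p+1$ R-sets. Adding $Z_j$ lowers the number of components by at most $n_j-1$. Hence $\sum_j(n_j-1)\ge p-4\eta T\ge(1-5\eta)T$, which gives $\sum_j|Z_j|\ge(2-20\eta)T$. So (8) is at least $(1-2\eta)(3-20\eta)T\ge(3-26\eta)T$. ♦

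### 4.2 The Stacker Crane Problem

Given $0<\varepsilon<2$, fix $L$ so large that

$$\frac{3-26\eta}{1+6\eta}>3-\varepsilon.\tag{9}$$

**Theorem 2** *For every $0<\varepsilon<2$ there is a constant $d$ such that approximating the empty travel (1) within a factor $3-\varepsilon$ is NP-hard on $d$-grid instances, and also on $d$-Euclidean instances.*

**Proof:** By Lemma 6 and (9), such an approximation would distinguish exact choice systems from $r$-deficient ones. This is NP-hard by Lemma 1(a). ♦

The next result needs no complexity assumption.

**Theorem 3** *For every $0<\varepsilon<2$ there are a constant $d$ and a $d$-grid instance with $\mathrm{OPT}>(3-\varepsilon)\mathrm{LP}$.*

**Proof:** Build the grid instance from the system of Lemma 1(b). Then $\mathrm{OPT}\ge(3-26\eta)T$, and every color has exactly $Q^k$ sites.

Pick all branches independently and uniformly at random, and follow the path of Lemma 2 along the grid. Each site is selected with probability $Q^{-k}$, so the expected number of selected sites of any given color is 1.

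The selected sites fall into consecutive *groups*, one for each block of each cell of level $k-1$ on the path. A group consists of $N/b\ge w$ sites, all of different colors. After each group, insert a round trip to the nearest relay of $V_0$. By Lemma 5(d), these trips cost at most $5\Lambda p/w\le\eta T$ in total. The resulting walk from $s$ to $t$ costs at most $(1+6\eta)T$.

Let $x$ be the expected incidence vector of this walk. It satisfies (2) and (4). To check (3), we may assume, by passing to the complement, that $S$ is disjoint from $V_0$. Then $S$ contains some $V_j$ with $j\ge1$. Each group is preceded and followed by a visit to $V_0$, and contains at most one site of color $j$. The walk therefore leaves $S$ at least once for each selected site of color $j$. Taking expectations gives $x(\delta^+(S))\ge1$. Hence $\mathrm{LP}\le(1+6\eta)T$, and (9) completes the proof. ♦

Call a class of inequalities *certifiable* if its members are the outputs of a polynomial-time algorithm of the following kind. Given an instance and a string of polynomially bounded length, the algorithm either rejects the string or outputs an inequality that is valid for all semitours. No separation algorithm is required.

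The K-C, Honeycomb, and Path-Bridge inequalities of [5] together form such a class, the string being the configuration. The Asymmetric 2-Path-Bridge inequalities can be included when their remaining coefficients are computed as shortest-path lengths rather than by sequential lifting.

**Theorem 4** *Assume that NP $\ne$ coNP, and let $\varepsilon$ and $d$ be as in Theorem 2. For every certifiable class there are $d$-grid instances with $\mathrm{OPT}>(3-\varepsilon)\mathrm{LP}'$, where $\mathrm{LP}'$ is the optimum of (1)–(4) with all inequalities of the class added.*

**Proof:** We use the argument of Karp and Papadimitriou [16]. Suppose that no such instance exists. By Lemma 6 and (9), the instance built from an $r$-deficient system has $\mathrm{LP}'>(1+5\eta)T$. A basic optimal dual solution shows that at most $|H|$ inequalities from (3) and from the class, together with (2) and (4), already give this bound. These inequalities can be guessed, and the bound can be checked, in polynomial time.

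For an exact system no such inequalities exist, because $\mathrm{OPT}\le(1+5\eta)T$. By Lemma 1(a), the complement of an NP-complete problem would then belong to NP. ♦

### 4.3 The Directed General Routing Problem

**Theorem 5** *For every fixed rational $\beta\ge1$ and every $0<\varepsilon<2$, approximating the empty travel (1) of $\beta$-bounded DGRP instances within a factor $2+\beta-\varepsilon$ is NP-hard. The supremum of $\mathrm{OPT}/\mathrm{LP}$ over these instances is $2+\beta$.*

**Proof:** Take the grid instance of Section 4.1. Let $H$ consist of both orientations of the grid edges and of the jobs, with only the jobs being required. Give an arc with displacement $u=(u_1,u_2)$ the cost

$$\frac{\beta+1}2\,\|u\|_1-\frac{\beta-1}2\,u_1.$$

This lies between $\|u\|_1$ and $\beta\|u\|_1$, so the instance is $\beta$-bounded.

By (2), the horizontal displacements of any solution $x$, integer or not, add up to $T$. If $\ell(x)$ denotes its Manhattan length, then

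$$c(x)=\frac{\beta+1}2\,\ell(x)-\frac{\beta-1}2\,T.$$

For an $r$-deficient system, every semitour has $\ell(x)\ge(3-26\eta)T$ by Lemma 6. The semitour obtained from an exact system and the fractional solution of Theorem 3 both have $\ell(x)\le(1+6\eta)T$. As $\eta\to0$, the ratio of the corresponding bounds on $c(x)$ tends to $2+\beta$. This proves the hardness and the lower bound on the gap. The upper bound is Theorem 1. ♦

## 5 Conclusions

Unless P = NP, the factor 3 obtained by balancing the jobs and doubling a spanning tree is the best constant guarantee for the empty travel of a stacker crane. We have shown that complete grids and Euclidean instances with jobs of bounded length come arbitrarily close to this factor. Such grids also bring the gap of the linear relaxation arbitrarily close to 3 and, unless NP = coNP, no certifiable class of cutting planes prevents this.

The results concern the empty travel, and give no comparable lower bound for the total cost considered in [11]. Moreover, the constant $d$ in our construction grows very quickly as $\varepsilon$ decreases. The best factor for small values of $d$, such as the values 5 and 8 used in [5], is not determined here, and explaining the small gaps observed on random instances remains an open problem.
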